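\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
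\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Feedback Controls Computed by Markov Chain Approximation for Degenerate Hybrid Diffusions and SIS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov chain approximation method returns a value function and a table of controls. This paper asks whether the table is nearly optimal when it is fed back into the original system. We treat the upwind chain in continuous time for finite-horizon control of regime-switching diffusions with $C^2_b$ data. The noise is uncontrolled and acts along lattice directions, but it may degenerate in any way. We show that in the limit the discrete gradient differs from any supergradient of the value function by at most a constant times the diameter of the superdifferential. Suppose in addition that the control set is convex, the drift is affine in the control, and the cost is strongly convex in it. Then, from almost every initial state, the cost of following the table converges to the optimal cost. We apply this to a hybrid SIS model with vaccination, convex control set and cost, and an eradication threshold that can be crossed in every regime. The tables of truncated and regularized problems approach the minimal eradication cost from almost every initial state.
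\end{abstract}

\noindent{\bf Key words.} Degenerate switching diffusion; Markov chain approximation; feedback control; semiconcavity; SIS epidemic model; vaccination.

\medskip
\noindent{\bf Brief Title.} Computed Feedback Controls for Degenerate Hybrid Diffusions

\section{Introduction}\label{sec:int}

This paper concerns the strategies that the Markov chain approximation method produces for controlled switching diffusions. The method \cite{KD,SYZ} replaces the diffusion by a controlled chain on a grid of mesh $h$. Its output is an approximate value function $V^h$ and a table $c^h$ that lists a minimizing action at each grid point. The classical theory says that $V^h$ converges to the value function $V$, and that weak limits of optimally controlled chains are optimally controlled diffusions. It does not say what happens when a decision maker uses the table to steer the diffusion itself.

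Our starting point is the work of Tran and Yin \cite{TY}, who computed treatment and vaccination strategies for the hybrid SIS model
\begin{equation}\label{sis}
\begin{cases}
dI=\big[\lambda_\al(1-I-\V)-\mu_\al-\gamma_\al-C_1\big]I\,dt+\sg_\al(1-I-\V)I\,dw,\\
d\V=\big[\mu_\al C_3+C_2(1-I-\V)-(\mu_\al+\e_\al)\V\big]dt.
\end{cases}
\end{equation}
Here $I$ and $\V$ are the infected and vaccinated fractions, and $\al$ is a Markov chain describing the environment. The controls are the treatment rate $C_1$, the vaccination rate $C_2$, and the fraction $C_3$ of newborns vaccinated. The aim in \cite{TY} is convergence to the optimal strategy, while its convergence theorems concern the chains and their values. The model shows why the remaining step is difficult. Two of the controls act on a component without noise, and in the examples of \cite{TY} one regime has no noise at all. In such problems $V$ may have kinks, and the controlled state need not have a density. Even convergence of $c^h$ almost everywhere would not by itself settle the question.

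Earlier work on computed strategies deals mainly with two extreme cases. For nondegenerate noise, near optimality of policies from discretized models is proved in \cite{PY} and, with regime switching, in \cite{PR}. Both rest on elliptic or parabolic regularity. For a class of deterministic problems, Dupuis and Szpiro \cite{DS} proved that the tables converge in the regions of strong regularity. For first-order equations, convergence of discrete gradients is proved at regular points in \cite{So} and in $L^1$ in \cite{In}. Kunisch and V\'asquez-Varas \cite{KV} obtained nearly optimal deterministic feedback laws by mollifying the exact value function. For degenerate second-order equations, Krylov \cite{Kr} proved Lipschitz estimates and error bounds for $V^h$. We know of no general result on the gradients of $V^h$, or on the closed-loop cost of $c^h$, that covers state-dependent degenerate noise.

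We prove two such results, in any dimension and with Markov switching. Both concern a finite horizon, $C_b^2$ data, uncontrolled noise along lattice directions, and the upwind chain in continuous time. No ellipticity, rank, or bracket condition is imposed. Theorem \ref{thm:grad} bounds the limiting error of the discrete gradient at every point by a constant times the size of the kink of $V$ at that point. It holds for any compact control set. Theorem \ref{thm:main} is the main result. If the control set is convex, the drift is affine in the control, and the cost is strongly convex in it, then following the table is asymptotically optimal from almost every initial state. The table may be interpolated, or sampled at any vanishing period. Theorem \ref{thm:sis} applies this to the eradication problem for \eqref{sis}. It assumes convexity and a crossing condition at the threshold, and it uses the tables of a truncated and regularized problem.

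The second theorem needs the linear dependence in the first. We show that within distance $r$ of an optimal path the supergradients of $V$ vary by $O(r)$, at all times and with high probability. The limiting table then also varies by $O(r)$, which is too little to let another path separate from the optimal one.

Section \ref{sec:for} sets up the control problem. Section \ref{sec:alg} describes the algorithm and states the two general theorems. Section \ref{sec:vac} returns to the epidemic model, Section \ref{sec:ex} gives two examples, and Section \ref{sec:fur} lists what remains open. The proofs are collected in an appendix.

\section{Formulation}\label{sec:for}

On a filtered probability space, let $w=(w_1,\dots,w_{n_0})$ be an $\F(s)$-Brownian motion and let $\al$ be an $\F(s)$-Markov chain on $\M=\{1,\dots,m_0\}$ with generator $\Lambda$. An admissible control is a progressively measurable process $C$ with values in a nonempty compact subset $\U$ of a Euclidean space. The probability space may depend on the control. Fix nonzero vectors $\nu_1,\dots,\nu_{n_0}\in\Z^d$. The state $X(s)\in\R^d$ solves
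\begin{equation}\label{sde}
dX=b(X,\al,C)\,ds+\sum_{k}\nu_k\sg_k(X,\al)\,dw_k,\qquad X(t)=x,\quad \al(t)=\ell .
\end{equation}
We write $a_k=\sg_k^2$. The cost and the value function are
\[
J(t,x,\ell,C)=\E\Big[\int_t^T F(X,\al,C)\,ds+g(X(T),\al(T))\Big],\qquad V(t,x,\ell)=\inf_C J(t,x,\ell,C).
\]
We assume (A) throughout, and (B) only where it is stated.
\begin{itemize}
\item[(A)] The functions $b,\sg_k,F,g$ and their first and second derivatives in $x$ are bounded and continuous in $(x,c)$.
\item[(B)] The set $\U$ is convex and $b$ is affine in $c$. There is an open set $O\subset\R^d$ which, almost surely, no controlled process started in $O$ leaves. On $O\times\U$, each $F(\cdot,\ell,\cdot)$ is $C^2$ and has a positive definite Hessian in $c$.
\end{itemize}

\begin{rem}
One may take $O=\R^d$. Other choices allow costs such as $ic^2$, which is strongly convex only where the prevalence $i$ is positive. The noise in \eqref{sde} includes any diagonal noise, as well as noise that moves mass between two compartments. Each $\sg_k$ may vanish anywhere and may change sign.
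\end{rem}

Under (A), $V$ is continuous and Lipschitz in $x$, and $V(t,x,\ell)-K_V|x|^2$ is concave in $x$ for some constant $K_V$; see (S2) below and \cite{YZ}. Let $\partial V(t,x,\ell)$ be the superdifferential in $x$. It is nonempty, convex and uniformly bounded, and its graph is closed \cite{CS}. Put
\[
\dd(t,x,\ell)=\diam \partial V(t,x,\ell).
\]
Thus $\dd=0$ exactly where $V$ is differentiable in $x$. We call $x$ \emph{regular} for $(t,\ell)$ if there is a constant $K_x$ with
\begin{equation}\label{reg}
2V(t,x,\ell)-V(t,x+z,\ell)-V(t,x-z,\ell)\le K_x|z|^2\quad\text{for all } z\in\R^d .
\end{equation}
Regular points have $\dd=0$. By Alexandrov's theorem, almost every $x$ is regular for any given $(t,\ell)$.

\section{Numerical Algorithm}\label{sec:alg}

\subsection{The Approximating Chain and Its Table}

Let $e$ range over the signed coordinate vectors $\pm e_1,\dots,\pm e_d$, and put $\beta_e=(b\cdot e)^+$. For $z\in\Z^d$ and a function $f$ on $h\Z^d\times\M$, define
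\[
D_zf(x,\ell)=\frac{f(x+hz,\ell)-f(x,\ell)}h,\qquad \Delta_kf=\frac{D_{\nu_k}f+D_{-\nu_k}f}h .
\]
The approximating chain has generator
\[
L_h^cf=\frac12\sum_k a_k\Delta_kf+\sum_e\beta_e(\cdot,\cdot,c)D_ef+\Lambda f .
\]
It makes \emph{noise transitions} by $\pm h\nu_k$, each at rate $a_k/(2h^2)$, and drift transitions by $he$ at rate $\beta_e/h$. This is the upwind chain of \cite{KD,SYZ,TY}, run with exponential holding times. Its value function is the bounded solution of
\begin{equation}\label{dp}
\partial_tV^h+\min_{c\in\U}\big[L^c_hV^h+F(\cdot,\cdot,c)\big]=0,\qquad V^h(T,\cdot,\cdot)=g .
\end{equation}
A \emph{table} is any Borel choice $c^h(t,x,\ell)$ of a minimizer in \eqref{dp}.

\subsection{Feeding the Table Back}

\begin{defn}\label{def:follow}
Let $C^h$ be admissible controls for \eqref{sde}, with states $X^h$ and regime processes $\al^h$. They \emph{follow the tables} if there are $r_h\to0$ for which the expected Lebesgue measure of the set of times $s$ with
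\[
C^h(s)\notin\conv\big\{c^h(s',y,\al^h(s)):\ y\in h\Z^d,\ |s'-s|+|y-X^h(s)|\le r_h\big\}
\]
tends to zero.
\end{defn}

For convex $\U$, multilinear interpolation of the table is one example. Another is to read the table at the nearest grid point every $\theta_h$ units of time and hold the action in between. Any $\theta_h\to0$ will do, and the state may be measured with a vanishing error.

\subsection{Relaxed Controls}

By a \emph{system} we mean a solution $(X,\al,w,m)$ of \eqref{sde} in which $C(s)$ is replaced by a progressively measurable probability measure $m_s$ on $\U$. Along a system, $b$, $F$ and their derivatives are averaged against $m_s$. The infimum of the cost over systems is again $V$. We use three standard facts, which hold under (A).
\begin{itemize}
\item[(S1)] (Dynamic programming \cite{ET,YZ}.) Along any system, with any initial time and possibly random initial state, $V(s,X(s),\al(s))+\int^sF\,dr$ is a submartingale. It is a martingale if the system is optimal.
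\item[(S2)] (Dependence on the initial state \cite{YZhu,YZ}.) The solution of
\begin{equation}\label{jac}
d\Phi=b_x\Phi\,ds+\sum_k\nu_k(\nabla\sg_k)^{\!\top}\Phi\,dw_k,\qquad \Phi(t)=\mathrm{Id},
\end{equation}
is invertible, and $\sup|\Phi|$ and $\sup|\Phi^{-1}|$ have all moments. If $X^z$ starts at time $s$ from $X(s)+z$ and uses the same $(\al,w,m)$, then
\[
\E\Big[\sup_{r\ge s}\Big(|X^z(r)-X(r)|^2+|X^z(r)-X(r)-\Phi(r)\Phi(s)^{-1}z|\Big)\Big|\F(s)\Big]\le K|z|^2 .
\]
\item[(S3)] (Weak convergence \cite{KD,SYZ}.) Take a sequence of systems, or of controlled chains with $h\to0$, whose initial data converge. Along a subsequence, the states, regimes and relaxed controls converge weakly to those of a system, and the costs converge. For chains, the local drift and covariance need only be correct up to $o(1)$. Moreover $V^h\to V$ locally uniformly.
\end{itemize}

\subsection{Convergence Results}

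The first theorem concerns the table itself.

\begin{thm}\label{thm:grad}
Assume {\rm(A)}. There is a constant $K$ such that, whenever $h\to0$, $x_h\in h\Z^d$ and $(t_h,x_h)\to(t,x)$,
\[
\limsup_{h\to0}\big|D_eV^h(t_h,x_h,\ell)-p\cdot e\big|\le K\,\dd(t,x,\ell)
\]
for every $\ell\in\M$, every $p\in\partial V(t,x,\ell)$ and every $e=\pm e_j$. In particular, if $V(t,\cdot,\ell)$ is differentiable at $x$, then every limit point of $c^h(t_h,x_h,\ell)$ minimizes
\begin{equation}\label{ham}
c\mapsto b(x,\ell,c)\cdot\nabla V(t,x,\ell)+F(x,\ell,c).
\end{equation}
\end{thm}

The second concerns the diffusion in closed loop.

\begin{thm}\label{thm:main}
Assume {\rm(A)} and {\rm(B)}. Let $x\in O$ be regular for $(t,\ell)$, as is almost every $x\in O$. Let the controls $C^h$ start from $(t,x_h,\ell)$ with $x_h\to x$, and let them follow the tables. Then
\[
\lim_{h\to0}J(t,x_h,\ell,C^h)=V(t,x,\ell).
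\]
Moreover $(X^h,\al^h)$ converges weakly to an optimal process $(X^*,\al)$, whose law depends neither on the tables nor on the way they are followed. Almost surely, for almost every $s$, the function $V(s,\cdot,\al(s))$ is differentiable at $X^*(s)$, and the control of $X^*$ is the minimizer of \eqref{ham} there.
\end{thm}

\section{Eradication in the SIS Model with Vaccination}\label{sec:vac}

Consider \eqref{sis} with nonnegative $\lambda_\ell,\mu_\ell,\gamma_\ell,\e_\ell$ and with $\U=[0,\bar c_1]\times[0,\bar c_2]\times[0,\bar c_3]$, where $\bar c_3\le1$. As in \cite{TY}, fix $\delta>0$ and a threshold $\xi\in(0,1)$, and put
\[
\tau=\inf\{t\ge0: I(t)\le\xi\},\qquad \mathcal J(i,v,\ell,C)=\E\int_0^\tau e^{-\delta t}F(I,\al,C)\,dt,\qquad W=\inf_C\mathcal J ,
\]
where $(i,v,\ell)$ is the initial value of $(I,\V,\al)$. We need two conditions.
\begin{itemize}
\item[(C1)] Each $F(\cdot,\ell,\cdot)$ is $C^2$ on $\R\times\U$, convex in $c$ for $i\ge0$, and nonnegative for $0\le i\le1$.
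\item[(C2)] For each $\ell$, either $\sg_\ell\neq0$ or $\lambda_\ell(1-\xi)<\mu_\ell+\gamma_\ell+\bar c_1$.
\end{itemize}
Condition (C2) says that the threshold can be crossed, either by noise or by full treatment.

To compute strategies, we replace absorption at $\xi$ by the randomized stopping of \cite{KD}. Fix $\chi_0\in C_b^2(\R)$ with $\chi_0>0$ on $(-\infty,\xi)$ and $\chi_0=0$ on $[\xi,\infty)$. Multiply $F$ and the coefficients of \eqref{sis} by a smooth nonnegative function of $(i,v)$ with compact support, equal to one on the triangle $\{i,v\ge0,\ i+v\le1\}$. For $n=1,2,\dots$, solve on $[0,n]\times h\Z^2\times\M$
\begin{equation}\label{soft}
\partial_tW^h_n+\min_{c\in\U}\Big[L_h^cW^h_n+F+\frac{|c|^2}n\Big]=\big(\delta+n\chi_0(i)\big)W^h_n,\qquad W^h_n(n,\cdot)=0 .
\end{equation}
For each $n$, let the controls $C^{n,h}$ follow the tables of \eqref{soft} on $[0,n]$ as $h\to0$. After time $n$ they may be any admissible controls.

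\begin{thm}\label{thm:sis}
Assume {\rm(C1)} and {\rm(C2)}. For every $\ell$ and almost every $(i,v)$ with $i>\xi$, $v>0$ and $i+v<1$,
\[
\lim_{n\to\infty}\limsup_{h\to0}\mathcal J(i,v,\ell,C^{n,h})=W(i,v,\ell).
\]
\end{thm}

\section{Examples}\label{sec:ex}

\begin{exm}
The vaccination example of \cite{TY} has $\xi=0.02$, two regimes, and
\[
F=1+\ell i+2\ell ic_1^2+0.1c_2+0.1c_3,
\]
which satisfies (C1). Replace its finite control set by the convex hull $[0,3]\times[0,0.8]^2$. Regime 2 has $\sg_2=1$. Regime 1 has $\sg_1=0$ and $\lambda_1(1-\xi)=1.96<3.8=\mu_1+\gamma_1+\bar c_1$. So (C2) holds and Theorem \ref{thm:sis} applies. The vaccination cost is linear, and the term $|c|^2/n$ in \eqref{soft} supplies the strong convexity.
\end{exm}

\begin{exm}
The exceptional initial states in Theorem \ref{thm:main} cannot be removed. Take $d=1$, $T=1$, one regime, no noise, $\U=[-1,1]$, $b=c$, $F=c^2$ and $g(x)=2\cos\pi x$. Since $V^h$ is even, there are tables with $c^h(s,-h)=-c^h(s,h)$. From $x=0$, the control $C^h\equiv0$ follows these tables in the sense of Definition \ref{def:follow}, and it costs $2$. The control $C\equiv1$ costs $-1$.
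\end{exm}

\section{Further Remarks}\label{sec:fur}

Under (A) and (B), the table of the upwind chain can be used as it stands from almost every initial state. No artificial viscosity is needed, however degenerate the noise is. Several questions remain. Our proofs give no rate. They do not treat a controlled diffusion coefficient or a further discretization of time. For finite control sets we obtain Theorem \ref{thm:grad}, but no statement about the closed loop. Finally, Theorem \ref{thm:sis} concerns the tables of \eqref{soft} and an iterated limit. It does not cover the stationary table with an absorbing boundary that is computed in \cite{TY}.

\appendix

\section{Proofs of Results}

Constants $K$ do not depend on $h$. We write $u=V^h$, $G_z=D_zu$ and $\partial_z=z\cdot\nabla_x$, and we let $L$ be $L^c_h$ with $c=c^h(t,x,\ell)$. Let $\cZ$ consist of all $\pm e_j$ and all $\pm\nu_k$. Omitted arguments are $(t,x,\ell)$, or the current time and state when a process is involved. Direct computation gives
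\begin{equation}\label{ids}
\begin{gathered}
G_{-z}(x+hz)=-G_z(x),\qquad h\Delta_ku=G_{\nu_k}+G_{-\nu_k},\\
\Delta_ku(x+hz)=D_{\nu_k}G_z+D_{-\nu_k}G_z-D_{-\nu_k}G_{\nu_k}.
\end{gathered}
\end{equation}
The action $c^h(t,x,\ell)$ is optimal at $x$ and available at $x+hz$. Hence \eqref{dp} yields
\begin{equation}\label{basic}
(\partial_t+L)G_z+D_zF+\sum_eD_z\beta_e\,G_e(x+hz)+\frac12\sum_kD_za_k\,\Delta_ku(x+hz)\ge0,
\end{equation}
where that action is held fixed in $D_zF$ and $D_z\beta_e$.

The spatial bound in the next lemma is Krylov's \cite{Kr}. We repeat his argument for the switching system.

\begin{lem}\label{lem:lip}
\begin{itemize}
\item[\rm(a)] $|G_z|\le K|z|$ and $|\partial_tu|\le K$.
\item[\rm(b)] $|a_k\partial^2_{\nu_k}V|\le K$ in the sense of distributions in $x$. Where $\sg_k\ne0$, the number $p\cdot\nu_k$ is the same for all $p\in\partial V$, and it defines a continuous function $V_k$.
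\end{itemize}
\end{lem}

\begin{proof}
(a) Put $Q=\sum_{z\in\cZ}(G_z^+)^2$ and $M(t)=\max_{z\in\cZ}\sup_{x,\ell}|G_z|$. By \eqref{ids}, $M(t)^2\le\sup Q(t,\cdot,\cdot)$. For real $r,r'$ we have
\[
(r'^+)^2-(r^+)^2-2r^+(r'-r)=(r'^+-r^+)^2+2r^+r'^-\ge0 .
\]
Let $B_k$ be the sum of these quantities over $z\in\cZ$ and both signs, with $r=G_z(x)$ and $r'=G_z(x\pm h\nu_k)$. Then $B_k\le KM^2$. Multiplying \eqref{basic} by $2G_z^+$ and summing gives
\[
(\partial_t+L)Q\ge\sum_k\frac{a_kB_k}{2h^2}-K\sum_{k,z}(|\sg_k|+h)\,G_z^+|\Delta_ku(x+hz)|-K(1+M^2).
\]
With $\nu=\nu_k$, \eqref{ids} gives
\[
h\Delta_ku(x)=[G_\nu^+(x)-G^+_\nu(x-h\nu)]-[G^+_{-\nu}(x+h\nu)-G^+_{-\nu}(x)],
\]
so $|h\Delta_ku(x)|\le2\sqrt{B_k}$. Since $r^+r'^-\le\min(B_k,M^2)$, we also have $r^+|r'-r|\le2M\sqrt{B_k}$. Therefore $G_z^+|\Delta_ku(x+hz)|\le6M\sqrt{B_k}/h$. Young's inequality now gives $(\partial_t+L)Q\ge-K(1+M^2)$. By Dynkin's formula and Gronwall's inequality, $M\le K$. The bound for other $z$ follows by adding unit steps.

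Since $|L_h^cg+F|\le K$, we have $|u(T-\theta,\cdot)-g|\le K\theta$. Equation \eqref{dp} is autonomous, so comparison gives $|\partial_tu|\le K$.

(b) By (a) and \eqref{dp}, $|\sum_ka_k\Delta_ku|\le K$. Hence $|\sum_ka_k\partial^2_{\nu_k}V|\le K$. Each summand is a measure bounded above by semiconcavity, so each is bounded. Where $\sg_k\ne0$, it follows that $V$ is differentiable along lines parallel to $\nu_k$. This determines $p\cdot\nu_k$, which is continuous because $\partial V$ has a closed graph.
\end{proof}

Part (a) of the next lemma is a form of the known relation between adjoint processes and superdifferentials \cite[Chapter 5]{YZ}. Part (b) says that an optimal process cannot, on average, meet kinks much larger than the one it starts from.

\begin{lem}\label{lem:adj}
Take any optimal system started from $(t,x,\ell)$.
\begin{itemize}
\item[\rm(a)] There is a semimartingale $p(s)\in\partial V(s,X(s),\al(s))$, with square integrable martingale part, such that for every $z$
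\begin{equation}\label{adj}
p(s)\cdot z+\int_t^s\Big(\partial_zF+p\cdot\partial_zb+\sum_k\one_{\{\sg_k\ne0\}}\partial_z\sg_k\,q_k\Big)dr
\end{equation}
is a martingale. Here $q_k\,ds=d\langle p\cdot\nu_k,w_k\rangle$.
\item[\rm(b)] $\E\,\dd(\rho,X(\rho),\al(\rho))\le K\dd(t,x,\ell)$ for every stopping time $\rho\in[t,T]$, where $K$ depends only on the data.
\end{itemize}
\end{lem}

\begin{proof}
Let $\bar\Phi$ solve \eqref{jac} with $\one_{\{\sg_k\ne0\}}dw_k$ in place of $dw_k$. Given a stopping time $\rho$ and an $\F(\rho)$-measurable $\pi\in\partial V(\rho,X(\rho),\al(\rho))$, define for $s\le\rho$
\begin{equation}\label{pdef}
\bar\Phi(s)^{\!\top}p(s)=\E\Big[\int_s^\rho\bar\Phi^{\!\top}\nabla F\,dr+\bar\Phi(\rho)^{\!\top}\pi\,\Big|\,\F(s)\Big].
\end{equation}
We claim that $p(s)\in\partial V(s,X(s),\al(s))$. On $\{\sg_k=0\}$, replace $dw_k$ by the increments of a new Brownian motion independent of $\F(T)$. This does not change $X$. By variation of constants, the matrix $\Phi$ of the new system satisfies
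\[
\E[\Phi(r)\Phi(s)^{-1}\,|\,\F(T)]=\bar\Phi(r)\bar\Phi(s)^{-1},\qquad r\ge s .
\]
Hence (S1), (S2) and semiconcavity give, on $\{s\le\rho\}$,
\begin{align*}
V(s,X(s)+z,\al(s))&\le\E\Big[\int_s^\rho F(X^z)\,dr+V(\rho,X^z(\rho),\al(\rho))\,\Big|\,\F(s)\Big]\\
&\le V(s,X(s),\al(s))+p(s)\cdot z+K|z|^2 .
\end{align*}
This proves the claim for each $s$, and then for all $s$ by right continuity.

By \eqref{pdef}, $\bar\Phi^{\!\top}p+\int\bar\Phi^{\!\top}\nabla F\,dr$ is a martingale. The product rule then shows that \eqref{adj} is a local martingale up to $\rho$. Since $p$ is bounded, It\^o's formula for $|p|^2$ and Young's inequality show that its martingale part is square integrable. Taking $\rho=T$ and $\pi=\nabla g$ proves (a).

For (b), let $\Psi$ solve $\Psi'=b_x\Psi$, $\Psi(t)=\mathrm{Id}$. Both $\Psi$ and $\Psi^{-1}$ are bounded by a deterministic constant. Let $\pi^+$ maximize, and $\pi^-$ minimize, $\pi\cdot\Psi(\rho)e_j$ over $\partial V(\rho,X(\rho),\al(\rho))$, the choices being measurable. Let $\hat p$ be the difference of the two resulting processes \eqref{pdef}.

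By Lemma \ref{lem:lip}(b), $\hat p\cdot\nu_k=0$ whenever $\sg_k\neq0$. The continuous quadratic variation of a semimartingale does not charge its zero set. So the sum over $k$ drops out of the equation for $\hat p$, and $\hat p\cdot\Psi e_j$ is a bounded martingale up to $\rho$. Therefore
\[
\E\big[(\pi^+-\pi^-)\cdot\Psi(\rho)e_j\big]=\E\,\hat p(t)\cdot e_j\le\dd(t,x,\ell).
\]
The quantity in brackets is the width of the superdifferential in the direction $\Psi(\rho)e_j$. Summing over $j$ and using the bound on $\Psi^{-1}$ gives (b).
\end{proof}

\para{Preparations for Theorem \ref{thm:grad}.}
Define
\[
\kappa(t,x,\ell)=\limsup_{h\to0,\ (s,y)\to(t,x)}\ \max_{z\in\cZ}\ \max_{p\in\partial V(t,x,\ell)}|G_z(s,y,\ell)-p\cdot z| .
\]
This function is bounded and upper semicontinuous. We must prove $\kappa\le K\dd$.

Let $N\ge1$ be a constant, to be chosen in terms of the data. Since $|\frac12D_za_k-\sg_k\partial_z\sg_k|\le Kh$ for fixed $z$, we can write \eqref{basic} as
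\begin{equation}\label{basic2}
(\partial_t+L)G_z+R_z+\sum_k\one_{\{|\sg_k|\ge Nh\}}H_{kz}\ge0,\qquad H_{kz}=\sg_k\,\partial_z\sg_k\,\Delta_ku(x+hz).
\end{equation}
Here $R_z$ is bounded. By \eqref{ids} and $\sum_e\beta_ee=b$, it satisfies, for $p$ in any bounded set,
\begin{equation}\label{R}
|R_z-\partial_zF-p\cdot\partial_zb|\le K\max_{z'\in\cZ}|G_{z'}(x+hz)-p\cdot z'|+Kh .
\end{equation}

Fix a sequence $(t_h,x_h)\to(t,x)$. Until the end of the proof of Theorem \ref{thm:grad}, $(X^h,\al^h)$ denotes the chain that starts from $(t_h,x_h,\ell)$ and uses the table. Let $\Pi_k^\pm$ count its noise transitions by $\pm h\nu_k$. Put $\cZ'=\cZ\cup(\cZ+\cZ)$ and
\[
\cE=\sum_{z\in\cZ'}\sum_{k,\pm}a_k|D_{\pm\nu_k}G_z|^2 .
\]
By \eqref{ids}, $|H_{kz}|\le K\sqrt\cE$ for $z\in\cZ'$. Take $K_*$ so large that $G_z+K_*\ge0$ for these $z$. Then
\[
(\partial_t+L)\sum_{z\in\cZ'}(G_z+K_*)^2\ge\tfrac12\cE-K(1+\sqrt\cE),
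\]
and Dynkin's formula gives
\begin{equation}\label{energy}
\E\int_{t_h}^T\cE\,ds\le K .
\end{equation}

Along a subsequence, the measures $\mu_h(\cdot)=\sum_k\E\int\one_{\{|\sg_k|\in\,\cdot\,\}}ds$ on $[0,\infty)$ converge weakly to a measure $\mu$. Choose $\eta_h\to0$ so slowly that $\eta_h\ge Nh$ and $\liminf\mu_h([0,\eta_h])\ge\mu(\{0\})$. Then
\begin{equation}\label{gap}
\lim_{\e\to0}\limsup_{h\to0}\mu_h((\eta_h,\e])=0 .
\end{equation}
We handle the terms $H_{kz}$ with $|\sg_k|>\eta_h$ by passing to the limit, and the others by changes of measure.

A \emph{tilt} is a sequence of martingales $\zeta^h$ with $\zeta^h(t_h)=1$, bounded above and below by positive constants independent of $h$. Each $\zeta^h$ is required to be a compensated sum of jumps that occur only at jumps of some $\Pi^\pm_k$ with $|\sg_k|\le\eta_h$, and that have size at most $Kh/|\sg_k|$. Write $\tE$ for expectation under $\zeta^h(T)\,d\P$. By Girsanov's theorem, $L$ is then replaced by
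\[
\widetilde L=L+\sum_{k,\pm}\theta_k^\pm\sg_kD_{\pm\nu_k},
\]
with bounded predictable $\theta^\pm_k$ that vanish where $|\sg_k|>\eta_h$. The densities are bounded, so \eqref{energy} and \eqref{gap} also hold under a tilt.

\begin{lem}\label{lem:limit}
Take a tilt, stopping times $\rho_h\in[t_h,T]$, and a subsequence along which the tilted chains, their relaxed controls and $\rho_h$ converge weakly. The limit is an optimal system from $(t,x,\ell)$ together with a stopping time $\rho$. There is $\bar p\in\partial V(t,x,\ell)$ such that for $z\in\cZ$, along a further subsequence,
\[
\limsup_{h\to0}\tE\Big[G_z(\rho_h)+\int_{t_h}^{\rho_h}\Big(R_z+\sum_k\one_{\{|\sg_k|>\eta_h\}}H_{kz}\Big)ds\Big]\le\bar p\cdot z+\tE\Big[\kappa(\rho)+K\int_t^\rho\kappa\,ds\Big].
\]
The constant $K$ does not depend on the tilt.
\end{lem}

\begin{proof}
\emph{Step 1: the limit system.} The tilt changes the local drift and covariance by $O(\eta_h)$, and $(\partial_t+\widetilde L)u+F=O(\eta_h)$ by Lemma \ref{lem:lip}. So by (S3) the limit is a system of cost $V(t,x,\ell)$. Adjoin the processes $h(\Pi_k^+-\Pi_k^-)$ and $s\wedge\rho_h$ in the martingale argument behind (S3). Their limits are $\int\sg_k\,dw_k$ and $s\wedge\rho$, with $\rho$ a stopping time.

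We use the Skorohod representation. The chain $\al^h$ jumps during $(\rho_h,\rho_h+\theta]$ with probability $O(\theta)$, so $\al^h(\rho_h)\to\al(\rho)$ in probability. Let $p(s)$ be given by Lemma \ref{lem:adj}(a) for the limit system, and put $\bar p=\tE p(t)$. The definition of $\kappa$, inequality \eqref{R} with $p=p(s)$, and Fatou's lemma give
\[
\limsup_{h\to0}\tE\Big[G_z(\rho_h)+\int_{t_h}^{\rho_h}R_z\,ds\Big]\le\tE\Big[p(\rho)\cdot z+\kappa(\rho)+\int_t^\rho(\partial_zF+p\cdot\partial_zb+K\kappa)\,ds\Big].
\]
In view of \eqref{adj}, it remains to find the limit of the terms $H_{kz}$.

Fix $k$ and $\e>0$, and write $\nu=\nu_k$. Let $\chi$ and $\psi$ be smooth functions of $\sg_k(x,\ell)$ with values in $[0,1]$. We take $\chi=1$ for $|\sg_k|\ge\e$ and $\chi=0$ for $|\sg_k|\le\e/2$. We take $\psi=1$ for $|\sg_k|\ge\e/4$ and $\psi=0$ for $|\sg_k|\le\e/8$. It suffices to prove
\begin{equation}\label{star}
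\tE\int_{t_h}^{\rho_h}\chi H_{kz}\,ds\to\tE\int_t^\rho\chi\,\partial_z\sg_k\,q_k\,ds .
\end{equation}
Indeed, we may then let $\e\to0$, using \eqref{energy}, \eqref{gap} and the Cauchy--Schwarz inequality on the left, and dominated convergence on the right.

\emph{Step 2: first differences.} Put $Y^+=-\psi\,G_{-\nu}(x+hz)$ and $Y^-=\psi\,G_\nu(x+hz)$. We show that along the chain
\begin{equation}\label{Y}
\tE\int_{t_h}^T|Y^\pm-\psi V_k|^2ds\to0 .
\end{equation}
We have $G_{\pm\nu}(x+hz)-G_{\pm\nu}(x)=hD_{\pm\nu}G_z$ and $G_\nu+G_{-\nu}=-hD_{-\nu}G_\nu$. So by \eqref{energy} it is enough to treat $\psi(G_\nu-V_k)$. We may do this under $\P$, since the densities are bounded.

Let $V^{(r)}$ be the convolution of $V$ in $x$ with a smooth kernel $j_r$ of radius $r$. Integration by parts gives
\[
a_k\partial_\nu^2V^{(r)}(x)-j_r*(a_k\partial^2_\nu V)(x)=-\int\nu\cdot\nabla_y\big[(a_k(x)-a_k(y))j_r(x-y)\big]\,\partial_\nu V(y)\,dy,
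\]
which is bounded uniformly in $r$. This holds for every noise direction. By Lemma \ref{lem:lip}, $f=u-V^{(r)}$ therefore satisfies $|(\partial_t+L)f|\le K$ for $h$ small depending on $r$, with $K$ independent of $r$. Dynkin's formula for $f^2$ yields
\[
\frac12\E\int a_k|D_\nu f|^2ds\le\E f(T)^2+K\E\int|f|\,ds\le Kr+o(1)\qquad(r\le1).
\]
Also $D_\nu V^{(r)}\to\partial_\nu V^{(r)}$ as $h\to0$, and $\psi\,\partial_\nu V^{(r)}\to\psi V_k$ boundedly and locally uniformly as $r\to0$. Since the chains are tight, \eqref{Y} follows.

\emph{Step 3: second differences.} We express the left side of \eqref{star} through covariations. Let $M^\pm$ be the integral of $h\chi\,\partial_z\sg_k/\sg_k$ against the compensated process $\Pi_k^\pm$, stopped at $\rho_h$. For small $h$, the tilt does not change the rates of $\Pi_k^\pm$ where $\chi\neq0$, and there $D_\nu Y^+=-D_{-\nu}Y^-=\Delta_ku(x+hz)$. Hence
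\begin{equation}\label{brk}
\int_{t_h}^{\rho_h}\chi H_{kz}\,ds=\langle Y^+,M^+\rangle(T)-\langle Y^-,M^-\rangle(T).
\end{equation}

For $z'\in\cZ'$, \eqref{basic2} shows that $G_{z'}+K\int(1+\sqrt\cE)\,ds$ is a submartingale under the tilt. Its supremum is bounded in $L^2$ by \eqref{energy}, and so is the increasing part in its Doob--Meyer decomposition. Now $G_{\pm\nu}(x+hz)=G_{z\pm\nu}-G_z$, and the covariation of $\psi$ with $G_{z'}$ has rate at most $K(1+\sqrt\cE)$. By the product rule, the predictable finite variation parts $A^\pm$ of $Y^\pm$ thus have total variation bounded in $L^2$, uniformly in $h$.

Along a subsequence, the integrand in \eqref{Y} tends to zero in mean for almost every $s$. Choose such times $t<s_0<\dots<s_n<T$ with all gaps, including the two end gaps, at most $\theta$. Write $\delta_i$ for the increment over $[s_{i-1},s_i]$. The Burkholder--Davis--Gundy inequality gives
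\[
\tE\max_i|\delta_iM^\pm|^4\le\sum_i\tE|\delta_iM^\pm|^4\le K(\theta+h^2).
\]
The expected covariation over $[s_0,s_n]$ differs from $\tE\sum_i\delta_iY^\pm\delta_iM^\pm$ by $\tE\sum_i\delta_iA^\pm\delta_iM^\pm$. The two end intervals contribute $O(\sqrt\theta)$ by \eqref{energy}. So for small $h$,
\begin{equation}\label{riem}
\Big|\tE\langle Y^\pm,M^\pm\rangle(T)-\tE\sum_i\delta_iY^\pm\,\delta_iM^\pm\Big|\le K\theta^{1/4}.
\end{equation}

By the convergence theorem for stochastic integrals \cite{KP}, $M^+-M^-$ converges, jointly with the chain, to $M=\int_t^{\cdot\wedge\rho}\chi\,\partial_z\sg_k\,dw_k$. At the times $s_i$, both $Y^+$ and $Y^-$ converge to $Y=\psi V_k=\psi\,p\cdot\nu$. Hence
\[
\tE\sum_i\big(\delta_iY^+\delta_iM^+-\delta_iY^-\delta_iM^-\big)\to\tE\sum_i\delta_iY\,\delta_iM .
\]
By Lemma \ref{lem:adj}(a), estimate \eqref{riem} holds for $(Y,M)$ as well. Finally $\langle Y,M\rangle(T)=\int_t^\rho\chi\,\partial_z\sg_k\,q_k\,ds$, because $\psi=1$ near the support of $\chi$. Letting $\theta\to0$ and using \eqref{brk} proves \eqref{star}.
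\end{proof}

\para{Proof of Theorem \ref{thm:grad}.}
If $t_h\to T$, then \eqref{basic2} and \eqref{energy} give $G_z(t_h,x_h,\ell)\le\E D_zg(X^h(T),\al^h(T))+o(1)$. Together with the first identity in \eqref{ids}, this shows $\kappa(T,\cdot,\cdot)=0$. We proceed backward in steps of a fixed length $\vartheta$, chosen below. Suppose that $\kappa\le K_1\dd$ at a time $t_1$, and that for some constants $A,B\ge0$
\begin{equation}\label{ind}
\kappa\le A\dd+B\quad\text{at all times in }[t_1-\vartheta,t_1).
\end{equation}
Initially this holds with $A=0$ and $B=\sup\kappa$.

Fix $(t,x,\ell)$ with $t$ in this interval. By the first identity in \eqref{ids}, there are $z_0\in\cZ$, $p\in\partial V(t,x,\ell)$ and a sequence $(t_h,x_h)\to(t,x)$ such that
\[
G_{z_0}(t_h,x_h,\ell)-p\cdot z_0\to\kappa(t,x,\ell).
\]
Run the chain from these points, and choose $\eta_h$ as in \eqref{gap}.

\emph{Step 1: weights.} Let $\Gamma_k^\pm$ be the integral of $\one_{\{Nh\le|\sg_k|\le\eta_h\}}2h/\sg_k$ against the compensated process $\Pi_k^\pm$. Its jumps are at most $2/N$ in size, and its predictable quadratic variation has rate at most $2$. For any grid function $f$,
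\[
d\langle\Gamma^\pm_k,f\rangle=\one_{\{Nh\le|\sg_k|\le\eta_h\}}\sg_kD_{\pm\nu_k}f\,ds .
\]
Put $\e_0=1/(2|\cZ|)$. Define martingales $\Xi_z$, $z\in\cZ$, with initial values $\Xi_z^0=\one_{\{z=z_0\}}+\e_0$, by
\[
d\Xi_z=\sum_k\Big[\Xi_z\,\partial_z\sg_k\,(d\Gamma_k^++d\Gamma_k^-)-\one_{\{z=\nu_k\}}\sum_{z'\in\cZ}\Xi_{z'}\,\partial_{z'}\sg_k\,d\Gamma_k^-\Big],
\]
the integrands being left limits. By the last identity in \eqref{ids},
\begin{equation}\label{cancel}
\sum_zd\langle\Xi_z,G_z\rangle=\sum_{z,k}\Xi_z\one_{\{Nh\le|\sg_k|\le\eta_h\}}H_{kz}\,ds .
\end{equation}

Stop $\Xi$ at $\rho_h=t_1\wedge\inf\{s:|\Xi(s)-\Xi^0|\ge\e_0/4\}$. Choose $N$, depending only on the data, so that the jumps of $\Xi$ are at most $\e_0/4$. Then $\e_0/2\le\Xi_z\le2$, and each $\Xi_z/\Xi_z^0$ is a tilt. Denote its expectation by $\E^z$. The product rule, \eqref{basic2} and \eqref{cancel} give
\begin{equation}\label{weighted}
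\sum_z\Xi_z^0G_z(t_h,x_h,\ell)\le\sum_z\Xi_z^0\,\E^z\Big[G_z(\rho_h)+\int_{t_h}^{\rho_h}\Big(R_z+\sum_k\one_{\{|\sg_k|>\eta_h\}}H_{kz}\Big)ds\Big].
\end{equation}

\emph{Step 2: early stopping.} The process $\sum_z\langle\Xi_z\rangle$ grows at a rate at most $K_0$, a positive constant depending only on the data. For small $h$ we have $t_1-t_h\le2\vartheta$. So
\[
\zeta^h=1+\frac{|\Xi-\Xi^0|^2-\sum_z\langle\Xi_z\rangle}{4K_0\vartheta}\ge\frac12
\]
is another tilt. Denote its expectation by $\E^*$. On $\{\rho_h<t_1\}$ we have $\zeta^h(\rho_h)\ge\e_0^2/(64K_0\vartheta)$, and hence $\Xi_z(\rho_h)\le K\vartheta\,\zeta^h(\rho_h)$.

Pass to a subsequence along which the chain, its relaxed control, $\rho_h$ and all these bounded densities converge jointly in law under $\P$. Then all the tilted laws converge, and the last inequality persists on $\{\rho<t_1\}$. Thus, in the limit,
\[
\Xi_z^0\,\E^z[\kappa(\rho);\rho<t_1]\le K\vartheta\,\E^*[\kappa(\rho);\rho<t_1].
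\]
Every one of these limit systems is optimal by Lemma \ref{lem:limit}. So Lemma \ref{lem:adj}(b) and \eqref{ind} give, with $\dd=\dd(t,x,\ell)$,
\[
\E^z[\kappa(\rho);\rho=t_1]\le KK_1\dd,\qquad \E^z[\kappa(\rho);\rho<t_1]+\E^z\int_t^\rho\kappa\,ds\le K\vartheta(A\dd+B).
\]

\emph{Step 3: contraction.} Subtract $\sum_z\Xi^0_z\,p\cdot z$ from both sides of \eqref{weighted} and apply Lemma \ref{lem:limit}. The lower limit of the left side is at least $(1-\e_0|\cZ|)\kappa(t,x,\ell)=\kappa(t,x,\ell)/2$. On the right, each $\bar p$ is within $\dd$ of $p$. Therefore
\[
\kappa\le K_2(1+K_1)\dd+K_2\vartheta(A\dd+B)\quad\text{at all times in }[t_1-\vartheta,t_1),
\]
where $K_2$ depends only on the data. Take $\vartheta=1/(2K_2)$. Then \eqref{ind} for $(A,B)$ implies \eqref{ind} for $(K_2(1+K_1)+A/2,\,B/2)$. Iterating gives $\kappa\le2K_2(1+K_1)\dd$ on this interval. Finitely many such steps cover $[0,T]$, so $\kappa\le K\dd$.

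For the last assertion, $c^h(t_h,x_h,\ell)$ minimizes $\sum_e\beta_eG_e+F$. If $\dd(t,x,\ell)=0$, this function converges to \eqref{ham} uniformly on $\U$. $\Box$

\medskip
The next lemma is a stochastic counterpart of the propagation of proximal subgradients along optimal trajectories in deterministic control; see \cite{CF}. The event in it may depend on $r$, but the constant does not.

\begin{lem}\label{lem:max}
Let $x$ be regular for $(t,\ell)$, and let $X^*$ be the state of an optimal system from $(t,x,\ell)$. For each $\e>0$ there is $K_\e$ such that, for every $r>0$, the following holds with probability at least $1-\e$:
\[
|p'-p|\le K_\e r
\]
for all $s\in[t,T]$, all $y$ with $|y-X^*(s)|\le r$, all $p\in\partial V(s,X^*(s),\al(s))$ and all $p'\in\partial V(s,y,\al(s))$.
\end{lem}

\begin{proof}
Write $V_s=V(s,\cdot,\al(s))$, and consider the nonnegative right continuous process
\[
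\Theta_z(s)=2V_s(X^*)-V_s(X^*+\Phi z)-V_s(X^*-\Phi z)+2K_V|\Phi z|^2 .
\]
Apply (S1) to $X^*$, with equality, and to the processes started from $x\pm z$ with the same control. The first-order terms in the running costs cancel. By (S2), the Lipschitz property of $V$, and \eqref{reg}, we get $\E\Theta_z(\rho)\le(K_x+K)|z|^2$ for every stopping time $\rho$. Stopping at a first passage time gives
\[
\P\Big(\sup_s\Theta_z(s)>\lambda|z|^2\Big)\le\frac{K_x+K}\lambda .
\]
Put $R=2\sqrt d\,\lambda r$. For $\lambda$ large, depending on $\e$ but not on $r$, we have with probability at least $1-\e$
\[
|\Phi(s)^{-1}|\le\lambda,\qquad\Theta_{Re_j}(s)\le\lambda R^2\qquad\text{for all $s$ and $j$}.
\]

On this event fix $s$ and $p$. The function
\[
f(v)=V_s(X^*)+p\cdot v+K_V|v|^2-V_s(X^*+v)
\]
is convex and nonnegative, and $f(\Phi z)+f(-\Phi z)=\Theta_z(s)$. So $f\le\lambda R^2$ on the convex hull of the points $\pm R\,\Phi e_j$, which contains the ball $|v|\le2r$. For $|v|\le r$, the subgradients of $f$ at $v$ therefore have length at most $\lambda R^2/r=4d\lambda^3r$. These subgradients are the vectors $p+2K_Vv-p'$ with $p'\in\partial V(s,X^*+v,\al(s))$. Take $K_\e=4d\lambda^3+2K_V$.
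\end{proof}

\para{Proof of Theorem \ref{thm:main}.}
\emph{Step 1: the limiting table.} Let $\mathcal C(s,y,\ell)$ be the convex hull of all limits of minimizers in \eqref{dp} at points $(s_h,y_h,\ell)$ with $h\to0$ and $(s_h,y_h)\to(s,y)$. A diagonal argument and Carath\'eodory's theorem show that $\mathcal C$ has a closed graph. They also show that limits of convex combinations of table entries, taken at points converging to $(s,y)$, lie in $\mathcal C(s,y,\ell)$.

For $y_0\in O$, let $\hat c(y_0,\ell,p)$ be the minimizer of $H(c)=b(y_0,\ell,c)\cdot p+F(y_0,\ell,c)$. Let $y_0$ lie in a compact subset of $O$, let $y$ be close enough to $y_0$, and let $p\in\partial V(s,y_0,\ell)$. We claim that for $c\in\mathcal C(s,y,\ell)$,
\begin{equation}\label{stab}
|c-\hat c(y_0,\ell,p)|\le K\omega,\qquad\omega=|y-y_0|+\max_{p'\in\partial V(s,y,\ell)}|p'-p| ,
\end{equation}
where $K$ depends on the compact set.

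By convexity we may assume that $c$ is a limit of minimizers. It then minimizes
\[
\widetilde H=\sum_e\beta_e(y,\ell,\cdot)\,\bar G_e+F(y,\ell,\cdot),
\]
where the $\bar G_e$ are limits of the $G_e$. Since $\dd(s,y,\ell)\le2\omega$, Theorem \ref{thm:grad} gives $|\bar G_e-p\cdot e|\le K\omega$. By (B), $\widetilde H-H$ is thus Lipschitz on $\U$ with constant $K\omega$. Strong convexity gives
\[
K^{-1}|c-\hat c|^2\le H(c)-H(\hat c)\le(H-\widetilde H)(c)-(H-\widetilde H)(\hat c)\le K\omega|c-\hat c|,
\]
which proves \eqref{stab}.

\emph{Step 2: weak limits.} Call a system a \emph{feedback system} if $m_s$ is concentrated on $\mathcal C(s,X(s),\al(s))$ for almost every $s$, almost surely. Suppose the $C^h$ follow the tables. By tightness and Step 1, the distance from $(s,X^h(s),\al^h(s),C^h(s))$ to the graph of $\mathcal C$ tends to zero in $ds\times d\P$ measure. This distance is a bounded continuous function, so every weak limit in (S3) is a feedback system. The same reasoning, applied to the optimally controlled chains, gives an \emph{optimal} feedback system from $(t,x,\ell)$. Fix one, with state $X^*$.

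Let $X$ be the state of any feedback system from $(t,x,\ell)$. Realize the two systems with the same $(w,\al)$, conditionally independently given $(w,\al)$. This is the Yamada--Watanabe coupling, and it preserves the Brownian and Markov properties in the joint filtration \cite{Ku}.

\emph{Step 3: the two paths coincide.} Let $A$ be the event that $X\not\equiv X^*$. Let $\tau_n$ be the first time at which $|X-X^*|=2^{-n}$. On $A$, the times $\tau_n$ are eventually at most $T$ and decrease, so $\tau_n-\tau_{n+1}\to0$.

Fix $\e>0$, and put $r=2^{-n}$ with $n$ large. Let $E_n$ be the event that the conclusion of Lemma \ref{lem:max} holds for this $r$ and that $X^*$ stays in a fixed compact subset of $O$. We choose that set so that $\P(E_n)\ge1-2\e$. By \eqref{stab}, on $E_n$ both controls are within $Kr$ of the same point $\hat c(X^*(s),\al(s),p)$ for almost every $s\le\tau_n\wedge T$. So the two drifts differ by at most $K'r$, where $K'$ depends on $\e$ but not on $n$.

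Take $\theta\le1/(4K')$. Between $\tau_{n+1}$ and $\tau_n$, the distance $|X-X^*|$ grows by $r/2$. On $E_n\cap\{\tau_n\le(\tau_{n+1}+\theta)\wedge T\}$, the drift accounts for at most $r/4$ of this. The increment of the martingale part of $X-X^*$ between $\tau_{n+1}\wedge T$ and $\tau_n\wedge(\tau_{n+1}+\theta)\wedge T$ has second moment at most $Kr^2\theta$, since the $\sg_k$ are Lipschitz. By Chebyshev's inequality,
\[
\P\big(\tau_n\le(\tau_{n+1}+\theta)\wedge T\big)\le2\e+16K\theta .
\]
Letting $n\to\infty$ gives $\P(A)\le2\e+16K\theta$. Letting $\theta\to0$ and then $\e\to0$ gives $\P(A)=0$.

\emph{Step 4: conclusion.} Since $\dd(t,x,\ell)=0$, Lemma \ref{lem:adj}(b) gives $\dd(s,X^*(s),\al(s))=0$ almost surely for each $s$. At such points, \eqref{stab} shows that $\mathcal C$ consists only of the minimizer of \eqref{ham}. Hence the two systems have the same control, and so the same cost $V(t,x,\ell)$. Every subsequence of $(X^h,\al^h,C^h)$ thus has a further subsequence with this limit and this limiting cost. The theorem follows. $\Box$

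\para{Proof of Theorem \ref{thm:sis}.}
The susceptible fraction $S=1-I-\V$ solves
\[
dS=\big[\mu_\al(1-C_3)+(\gamma_\al+C_1)I+\e_\al\V-(\lambda_\al I+\mu_\al+C_2)S\big]dt-\sg_\al SI\,dw .
\]
As long as $I$ and $S$ are positive, $\V$ is nonnegative. So $I$ and $S$ solve linear equations with bounded coefficients and nonnegative sources, and they stay positive. The cutoff therefore does not affect the controlled process.

Fix $n$. Add a state $y$ with $dy=-(\delta+n\chi_0(I))y\,dt$. Take $T=n$, $g=0$ and running cost $y(F+|c|^2/n)$, and cut off the factor $y$ outside $[-1,3]$. Then (A) holds, and (B) holds with $O=\{i>0,\ 0<y<2\}$.

The chain does not leave $\{0\le y\le2\}$, and upwind differences are exact for functions linear in $y$. So on this set the solution of \eqref{dp} is $yW_n^h$, and a table of \eqref{soft} is a table of \eqref{dp}. In the same way, the value at time zero is $yW_n$, where $W_n=\inf_C\mathcal J_n$ and
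\[
\mathcal J_n(C)=\E\int_0^n\exp\Big(-\delta t-n\int_0^t\chi_0(I)\,ds\Big)\Big(F+\frac{|C|^2}n\Big)dt .
\]
The function $W_n$ is Lipschitz and semiconcave. If it satisfies \eqref{reg} at $(i,v)$, then $(i,v,1)$ is regular. For almost every $(i,v)$ this holds for all $n$ at once. Theorem \ref{thm:main} then gives $\mathcal J_n(C^{n,h})\to W_n$ as $h\to0$.

Before $\tau$ we have $\chi_0(I)=0$, and $F\ge0$ throughout. Hence $\mathcal J\le\mathcal J_n+Ke^{-\delta n}$ for every control, and
\[
W\le\limsup_{h\to0}\mathcal J(C^{n,h})\le W_n+Ke^{-\delta n}.
\]

It remains to show that $\limsup_nW_n\le W$. Take any control $C$, and set $C_1=\bar c_1$ after $\tau$. This does not change $\mathcal J(C)$. On $\{\tau<\infty\}$, the process $I$ now enters $(0,\xi)$ immediately after $\tau$. If $\sg_{\al(\tau)}\ne0$, this follows from $S(\tau)>0$ and the law of the iterated logarithm. Otherwise the drift at $\tau$ is negative by (C2). So $\int_0^t\chi_0(I)\,ds>0$ for all $t>\tau$. Dominated convergence gives $\mathcal J_n(C)\to\mathcal J(C)$, and hence $\limsup_nW_n\le\mathcal J(C)$. Taking the infimum over $C$ completes the proof. $\Box$

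\end{document}
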